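# EXPANSION OF LEVEL SETS IN ARBORESCENCES AND M-CONVEX SYSTEMS

Claude

*Autonomous unpublished manuscript*

Glover showed that the flow on an arc of an arborescence can be optimized in integers, subject to one further linear inequality, by exchanges and a final rounding. This paper concerns the whole solution set of such a system. We prove that every level set $\{g\le a\}$ of an M-convex function of $n$ integer variables, each with range at most $W$, has edge expansion at least $1/\mathrm{poly}(n,W)$ under unit exchanges. The bound does not depend on $a$ or on the values of $g$. Special cases are the arborescence flows whose convex cost is within a budget and the bases of any matroid whose weight meets a target.

The result follows from a theorem on $d$ side constraints whose nonnegative combinations are M-convex: the graph of basic solutions of the continuous relaxation has expansion at least $(nW)^{-O(d)}$. In particular, a matroid base polytope cut by $d$ arbitrary halfspaces has a graph of expansion at least $n^{-O(d)}$. An example shows that the exponent must grow linearly with $d$.

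## 1. Introduction

The subproblems that Glover [9] solved for use in truncated enumeration combine nested bounds on partial sums with one linear inequality. His algorithms find the range of each partial sum over the solutions, and his Theorem 9 shows that a continuous optimum, which has at most two fractional variables, can be rounded. An enumeration method faces the entire solution set, however. One would like to know how large that set is, what its typical members look like, and whether exchanges can explore it without being trapped.

For a convex function of real variables, such questions are answered by the absence of bottlenecks in convex bodies [7]. We prove a counterpart for M-convex functions, a class of discrete convex functions that includes Glover's structures. Their level sets are generally not M-convex, and the continuous relaxations have fractional vertices. We show that these sets nevertheless have inverse polynomial expansion when the ranges of the variables are polynomially bounded.

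The proof treats the continuous relaxation first. A Lagrangian bound on the number of solutions defines a density on the space of objective vectors, and each side constraint changes the Hessian of its logarithm by a term of rank at most one. This yields an isoperimetric inequality. Dividing the objective vectors according to their optimal solutions converts it into an expansion bound for basic solutions (Theorem 1). Rounding then carries the bound to the integer solutions, for one side constraint or for several packing constraints (Theorem 2). The exponents are large and have not been optimized.

## 2. Notation and Problem Statement

Let $X\subset\mathbb Z^n$, $n\ge2$, be finite and nonempty. Let $W\ge1$ be an integer with $|x_j-y_j|\le W$ for all $x,y\in X$ and all $j$. We write $|x|$ for the Euclidean norm, but *distance* always means $\ell_1$ distance. An *exchange* replaces $x$ by $x-e_i+e_j$.

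A function $g:X\to\mathbb R$ is *M-convex* [14] if, for all $x,y\in X$ and each $i$ with $x_i>y_i$, there is a $j$ with $x_j<y_j$ such that $x'=x-e_i+e_j$ and $y'=y+e_i-e_j$ lie in $X$ and

$$g(x')+g(y')\le g(x)+g(y).\tag{1}$$

A set is M-convex if the zero function on it is M-convex. It follows directly that such a set is connected by exchanges, that the minimizers of an M-convex function form an M-convex set, and that adding a separable convex function preserves (1).

We consider functions $g=(g_1,\dots,g_d)$, $d\ge1$, and **assume throughout that $\lambda\cdot g$ is M-convex for every $\lambda\ge0$**. The set of *integer solutions* is

$$\Omega=\{x\in X: g_k(x)\le0,\ k=1,\dots,d\}.$$

Two of them are *adjacent* if they differ by an exchange. The assumption holds in each of the following cases.

(a) *Arborescences.* The integer source flows $x_1,\dots,x_{n-1}$ have bounds on a nested family of partial sums, and $x_n$ is the negative of their total. Each $g_k$ is a sum of convex functions of these partial sums. To verify (1), follow the flow $x-y$ through the tree from terminal $i$ to a terminal $j$. The system of [9] has $d=1$ and $g_1$ affine.

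(b) *Matroids.* $X$ is the set of bases of a matroid (so $W=1$) or of an integer polymatroid. The $g_k$ are separable convex, for instance affine with real coefficients of either sign.

(c) *Level sets.* Here $d=1$, and $g_1$ is any M-convex function minus a constant.

We call the system a *packing system* if $x_1,\dots,x_{n-1}\ge0$ on $X$ and if, whenever $x\in X$, $j<n$ and $x_j>0$, the point $x-e_j+e_n$ lies in $X$ and has no larger value of any $g_k$.

Let $P=\operatorname{conv}X$, and let $\bar g_k$ be the largest convex function on $P$ that does not exceed $g_k$ on $X$. The *continuous relaxation* is the polytope

$$K=\{v\in P:\bar g_k(v)\le0,\ k=1,\dots,d\},$$

which we assume nonempty. A *unit cube* is an integer translate of $[0,1]^n$. A *basic solution* is a vertex of $K\cap Q$ for some unit cube $Q$. Since unit cubes meet in common faces, it is then a vertex of $K\cap Q$ for every unit cube containing it. Two basic solutions are *adjacent* if they are the ends of an edge of some $K\cap Q$. We denote the set of basic solutions by $V$. If $X\subseteq\{0,1\}^n$, this graph is the ordinary graph of the polytope $K$.

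A graph has *expansion at least* $\alpha$ if at least $\alpha|S|$ edges leave every set $S$ containing at most half the nodes. Our problems are:

I. Bound the expansion of $V$.

II. Bound the expansion of $\Omega$.

III. Sample from $\Omega$ and estimate $|\Omega|$.

Earlier results restrict either the side constraints or the set $X$. Anari, Liu, Oveis Gharan and Vinzant [1] proved that the bases of a matroid, with no side constraint, have expansion at least 1. Morris and Sinclair [13] proved rapid mixing for the cube with a fixed number of linear packing constraints; for one constraint their exponent is far better than ours. Cryan, Dyer, Müller and Stougie [6] treated the vertices of transportation polytopes with a fixed number of sources. The recent counting algorithms of [4, 15] allow a second matroid as the extra constraint. We know of no published inverse polynomial bound in Problem I or II for the bases of a general matroid, even with one linear inequality.

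Several of our tools are borrowed. Section 4 uses the discrete Bochner method [2] and a matrix inequality of Brändén and Huh [3]; Chen and Wang [5] give a closely related Brascamp–Lieb inequality. Without side constraints, the diffusion of §5 is Eldan's stochastic localization [8]. We bound its derivative as in Mikulincer and Shenfeld [11] and apply the Maurey–Pisier rotation argument [16]. A log-partition function minimized over one multiplier appears as a heuristic in Mikulincer and Sohn [12]. The new steps are to drive the diffusion by the minimized function itself and to apply the resulting inequality to the optimality regions of a linear program.

## 3. A Polyhedral Representation

We use the M-convex intersection theorem [14, Theorem 8.17]: if $x^*$ minimizes the sum of two M-convex functions $g'$ and $g''$, then for some $p\in\mathbb R^n$ it minimizes both $g'(x)-p\cdot x$ and $g''(x)+p\cdot x$.

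**LEMMA 1.** *Every $v\in P$ lies in the relative interior of $\operatorname{conv}D$ for a set $D\subseteq X$ such that*

(i) *$D$ lies in every unit cube containing $v$;*

(ii) *the ends of each edge of $\operatorname{conv}D$ differ by an exchange;*

(iii) *each $\bar g_k$ is affine on $\operatorname{conv}D$ and equals $g_k$ on $D$.*

We call $D$ a *carrier* of $v$.

*Proof.* Put $g_0(x)=|x|^2/2$ and $g_*=g_0+\dots+g_d$. Write $v$ as a convex combination of points of $X$ with the least possible average of $g_*$. By linear programming duality, the points used belong to the set $D_0$ of minimizers of $g_*(x)-h\cdot x$ for some $h$.

All the sums $g_0+\dots+g_k$ are M-convex. Repeated use of the intersection theorem therefore splits $h$ as $h_0+\dots+h_d$ so that one point of $D_0$, and hence every point of $D_0$, minimizes all the functions $g_k(x)-h_k\cdot x$. This gives (iii) for $D_0$.

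Suppose $x,y\in D_0$ had $x_i\ge y_i+2$. The exchange supplied by (1) for $g_1+\dots+g_d$ would strictly reduce $g_0(x)+g_0(y)$, contrary to minimality. Thus $D_0$ lies in a unit cube $Q$. Let $D$ consist of the points of $D_0$ on the smallest face of $\operatorname{conv}D_0$ containing $v$. Any unit cube containing $v$ meets $Q$ in a face, which must contain $D$. This proves (i).

Finally, $D$ is M-convex, since it minimizes a linear function over $D_0$. If $x,y$ span an edge of $\operatorname{conv}D$, the points $x',y'\in D$ of the exchange property have the same midpoint and so lie on that edge. Hence $x'=y$. ∎

The first part of the next lemma is the familiar extension of Glover's bound on fractional variables.

**LEMMA 2.** (i) *A basic solution has at most $2d$ fractional coordinates. The basic solutions with none are the points of $\Omega$.*

(ii) *Two adjacent basic solutions are equal and integer outside a set of at most $2d+2$ coordinates.*

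(iii) *For an integer $\rho\ge0$, at most $(4n)^{\rho+6d}$ basic solutions lie within distance $\rho$ of a given one.*

*Proof.* Let $u$ lie in the relative interior of an $s$-dimensional face of $K\cap Q$, and let $D$ be a carrier of $u$. Consider the directions parallel to $\operatorname{conv}D$ along which the side constraints tight at $u$ remain tight. One can move from $u$ both ways along any such direction within $K\cap Q$. These directions therefore form a space of dimension at most $s$, and $\dim D\le d+s$. By Lemma 1(ii), at most $2(d+s)$ coordinates vary on $D$. The other coordinates of $u$ are integers.

Taking $s=0$ gives (i), since an integer point is its own carrier and is a vertex of a unit cube. Taking for $u$ the midpoint of an edge gives (ii).

For (iii), take $s=0$ and choose $x\in D$, together with at most $d$ edges at $x$ that span the affine hull of $D$. These data determine the affine functions in Lemma 1(iii), and the set of tight constraints then determines $u$. So at most $(2n^2)^d$ basic solutions correspond to a given $x$, and each is within distance $2d$ of $x$. If $u$ is within distance $\rho$ of a fixed basic solution, then $x$ is within distance $\rho+4d$ of a fixed integer point. This leaves at most $(2n+1)^{\rho+4d}$ choices for $x$. ∎

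## 4. A Covariance Bound

**LEMMA 3.** *Let $g$ be an M-convex function on $X$ and let $t>0$. Under the distribution proportional to $\exp(-g(x)-t|x|^2/2)$,*

$$\operatorname{Var}(\theta\cdot x)\le(1+1/t)\,|\theta|^2\qquad\text{for all }\theta\in\mathbb R^n.$$

*Proof.* Let $m=e^{-g}$ on $X$ and $m=0$ elsewhere, and let $\varphi(x)=e^{-t|x|^2/2}$. Add a constant to $g$ so that $\sum m\varphi=1$.

*Step 1.* Fix $w\in\mathbb Z^n$. Put $H_{ij}=m(w+e_i+e_j)$ and $s_i=\max_jH_{ij}$, and discard the indices with $s_i=0$. We claim that

$$a^THa\le0\quad\text{whenever }s\cdot a=0.\tag{2}$$

For all indices, $H_{ij}H_{kl}\le\max(H_{ik}H_{jl},H_{il}H_{jk})$. This is trivial if $j\in\{k,l\}$ and follows from (1) otherwise. Let $M$ be the largest entry of $H$, and put $R_{ij}=MH_{ij}/(s_is_j)$. Choosing $k,l$ with $H_{kl}=M$ shows that $R_{ij}\le1$. Choosing $l$ with $H_{kl}=s_k$ shows that $R_{ij}\le\max(R_{ik},R_{jk})$.

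For each $\tau$, the relation $R_{ij}<\tau$ is thus symmetric and transitive, so its 0–1 matrix is positive semidefinite. Integrating over $0<\tau<1$ shows that $(1-R_{ij})$ is positive semidefinite. Hence so is $ss^T-MH$, which proves (2).

*Step 2.* For a function $f$ on $X$, let $\hat f(z)$ be the average of the values $f(z+e_i)$ with weights $m(z+e_i)$. For $x\in X$ define

$$b_i(x)=\frac{\varphi(x-e_i)}{\varphi(x)}\bigl(f(x)-\hat f(x-e_i)\bigr),\qquad Lf=\sum_ib_i.$$

The quantity $\varphi(x-e_i)\varphi(x-e_j)/\varphi(x)$ equals $\varphi(x-e_i-e_j)$ if $i\ne j$, and equals $e^t\varphi(x-2e_i)$ if $i=j$. Consequently

$$E(Lf)^2-(1-e^{-t})E|b|^2=\sum_w\varphi(w)\sum_{i,j}H_{ij}(f_{ij}-a_i)(f_{ij}-a_j),$$

where $H$ is the matrix of Step 1, $f_{ij}=f(w+e_i+e_j)$ and $a_i=\hat f(w+e_i)$.

The inner sum is unchanged when a constant is added to $f$, so for each $w$ we may suppose $s\cdot a=0$. Since $\sum_jH_{ij}(f_{ij}-a_i)=0$, the inner sum equals

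$$\sum_{i,j}H_{ij}(f_{ij}-a_i-a_j)^2-a^THa,$$

which is nonnegative by (2). Therefore

$$E|b|^2\le(1-e^{-t})^{-1}E(Lf)^2\le(1+1/t)\,E(Lf)^2.\tag{3}$$

*Step 3.* For any function $\ell$ on $X$,

$$E[\ell\,Lf]=\sum_z\varphi(z)\sum_im(z+e_i)\,\ell(z+e_i)\bigl(f(z+e_i)-\hat f(z)\bigr).\tag{4}$$

This is a positive combination of covariances of $\ell$ and $f$. So $L$ is self-adjoint, and its kernel consists of the constants, because $X$ is connected by exchanges.

Take $\ell(x)=\theta\cdot x$ and solve $Lf=\ell-E\ell$. In (4) the part $\theta\cdot z$ of $\ell(z+e_i)$ contributes nothing, so $\operatorname{Var}\ell=E[\theta\cdot b]$. By (3) and the Cauchy–Schwarz inequality,

$$(\operatorname{Var}\ell)^2\le|\theta|^2(1+1/t)\operatorname{Var}\ell.\qquad∎$$

## 5. Properties of the Lagrangian Density

For $t\ge0$ and $h\in\mathbb R^n$ define

$$F_t(h,\lambda)=\ln\sum_{x\in X}\exp\bigl(h\cdot x-t|x|^2/2-\lambda\cdot g(x)\bigr),\qquad\Phi_t(h)=\inf_{\lambda\ge0}F_t(h,\lambda).$$

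Let $\delta(s)=(s-\lfloor s\rfloor)(\lceil s\rceil-s)$, and put

$$q(v)=\tfrac12\sum_j\bigl(v_j^2+\delta(v_j)\bigr).$$

Each summand interpolates $v_j^2/2$ linearly between consecutive integers. Thus $q$ is convex, and it is affine on each unit cube. Averaging the exponent in $F_t$ over a carrier of $v$ gives

$$\Phi_t(h)\ge h\cdot v-tq(v)\qquad(v\in K).\tag{5}$$

In particular $\Phi_t$ is finite. It is Lipschitz, being an infimum of functions with gradients in $P$.

Set

$$T=32\ln(4n),\qquad c(t)=\min(nW^2,\,1+1/t),\qquad\kappa=\exp\int_0^Tc(t)\,dt.$$

Splitting the integral at $t=1/(nW^2)$ gives

$$\kappa\le e^{1+T}\,TnW^2\le(4n)^{35}W^2.\tag{6}$$

Let $\gamma$ be the normal density on $\mathbb R^n$ with mean zero and covariance $TI$. Let $G=e^{\Phi_T}\gamma$, and let $\Gamma$ be the finite measure with density $G$.

**LEMMA 4.** *We have $e^{\Phi_0(0)}\le\kappa^{d/2}\,\Gamma(\mathbb R^n)$. Moreover, if $C$ is a finite union of polyhedra, then*

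$$\min\{\Gamma(C),\Gamma(\mathbb R^n\setminus C)\}\le\sqrt{\pi T/2}\;\kappa^{d+1}\int_{\partial C}G,$$

*where the integral is taken with respect to surface area.*

*Proof. Step 1: smoothing.* For $\epsilon>0$, temporarily replace $\Phi_t(h)$ by

$$\min_{\lambda>0}\Bigl\{F_t(h,\lambda)+\epsilon\sum_k(\lambda_k-\ln\lambda_k)\Bigr\},$$

and redefine $G$ and $\Gamma$ accordingly. The function $F_t$ is jointly convex in $(h,\lambda)$ and, by (5), bounded below in $\lambda$. The added term is positive, has a positive definite Hessian, and tends to infinity as any $\lambda_k$ tends to $0$ or $\infty$. The minimizer is therefore unique and is smooth in $(t,h)$. As $\epsilon\downarrow0$, the new $\Phi$ decreases to the original one.

Let $\Sigma$ be the Hessian of $F_t$ in $h$ at the minimizer. It is the covariance matrix of a distribution of the kind in Lemma 3, and its trace is at most $nW^2$. So $\Sigma\preceq c(t)I$.

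The first derivatives of $\Phi$ in $t$ and $h$ agree with those of $F$ at the minimizer. The Hessian $\nabla^2\Phi_t$ is the Schur complement of the $d\times d$ block for $\lambda$ in the joint Hessian of the minimand. Hence

$$0\preceq\nabla^2\Phi_t\preceq\Sigma\preceq c(t)I,\qquad\operatorname{rank}(\Sigma-\nabla^2\Phi_t)\le d.\tag{7}$$

Direct differentiation gives $\partial_tF+\frac12|\nabla_hF|^2+\frac12\operatorname{tr}\Sigma=0$. By (7),

$$\partial_t\Phi+\tfrac12|\nabla\Phi|^2+\tfrac12\Delta\Phi=-\beta,\qquad0\le\beta\le d\,c(t)/2.\tag{8}$$

*Step 2: a diffusion with nearly the desired density.* For a standard Brownian motion $B$, let

$$h_t=B_t+\int_0^t\nabla\Phi_s(h_s)\,ds.\tag{9}$$

The drift is bounded and Lipschitz. By Girsanov's theorem, the law of this path has density $\exp(\int\nabla\Phi\cdot dh-\frac12\int|\nabla\Phi|^2dt)$ relative to Wiener measure. By Itô's formula and (8), the exponent equals $\Phi_T(h_T)-\Phi_0(0)+\int_0^T\beta\,dt$. With $\Lambda=e^{\Phi_0(0)}$, the density $p$ of $h_T$ therefore satisfies

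$$G/\Lambda\le p\le\kappa^{d/2}G/\Lambda.\tag{10}$$

Integration gives $\Lambda\le\kappa^{d/2}\Gamma(\mathbb R^n)$.

*Step 3: rotation.* Let $B'$ be an independent copy of $B$. For each $\theta$, the processes

$$B^\theta=B\cos\theta+B'\sin\theta,\qquad\tilde B^\theta=-B\sin\theta+B'\cos\theta$$

are independent Brownian motions. Let $h^\theta$ solve (9) with $B^\theta$ in place of $B$. Its derivative $\xi=\partial h^\theta/\partial\theta$ satisfies

$$\xi_t=\tilde B^\theta_t+\int_0^t\nabla^2\Phi_s(h_s^\theta)\,\xi_s\,ds.$$

Thus $\xi_T=\int_0^TJ_s\,d\tilde B_s^\theta$, where $J_s$ is the transition matrix of this linear equation from time $s$ to time $T$. It depends only on $B^\theta$, and $\|J_s\|\le\kappa$ by (7). Given $B^\theta$, the vector $\xi_T$ is therefore centered normal with covariance at most $T\kappa^2I$.

Let $f$ be smooth and bounded, with bounded gradient. Then

$$E|f(h^0_T)-f(h_T^{\pi/2})|\le\int_0^{\pi/2}E|\nabla f(h_T^\theta)\cdot\xi_T|\,d\theta\le\sqrt{\pi T/2}\;\kappa\int|\nabla f|\,p.$$

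The two points on the left are independent, each with density $p$. Using (10) and the bound on $\Lambda$, we obtain

$$\iint|f(h)-f(h')|\,d\Gamma(h)\,d\Gamma(h')\le\sqrt{\pi T/2}\;\kappa^{d+1}\,\Gamma(\mathbb R^n)\int|\nabla f|\,d\Gamma.\tag{11}$$

*Step 4: limits.* Let $\epsilon\downarrow0$. By dominated convergence, (11) and the bound on $\Lambda$ hold for the original $\Phi$. Now apply (11) to mollifications of the indicator of $C$. Since $G$ is continuous with Gaussian decay, the upper limit of $\int|\nabla f|\,d\Gamma$ is at most $\int_{\partial C}G$. The left side tends to $2\Gamma(C)\Gamma(\mathbb R^n\setminus C)$, which is at least $\Gamma(\mathbb R^n)$ times the smaller of the two measures. ∎

## 6. Basic Solutions and Problem I

**THEOREM 1.** *If every nonnegative combination of $g_1,\dots,g_d$ is M-convex, the graph of basic solutions has expansion at least*

$$(4n)^{-51d-36}\,W^{-2d-2}.$$

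**COROLLARY 1.** *The graph of the intersection of a matroid base polytope in $\mathbb R^n$ with any $d$ closed halfspaces has expansion at least $(4n)^{-51d-36}$.*

The corollary is case (b) of §2 with $W=1$. To prove the theorem we consider the parametric program

$$\sigma(h)=\max\{h\cdot u-Tq(u):u\in K\}.\tag{12}$$

Its objective is concave, and is affine on each $K\cap Q$, so some basic solution is optimal. For $v\in V$, let $C_v$ be the polyhedron of vectors $h$ for which $v$ is optimal. These regions cover $\mathbb R^n$, and the intersection of any two lies in a hyperplane. Call such an intersection a *wall* if it has dimension $n-1$.

### 6.1 *Walls correspond to edges.*

For any $h$, the function $q$ is affine on the convex set of optimal points of (12). Each convex summand of $q$ is then affine there too. Hence the optimal set lies in a unit cube $Q$ and is a face of $K\cap Q$.

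Suppose $C_v\cap C_{v'}$ is a wall. A basic solution off the line through $v$ and $v'$ can tie with both only on a set of dimension at most $n-2$. For some $h$ in the wall, therefore, all vertices of the optimal face are on this line. That face is an edge with ends $v$ and $v'$, so these solutions are adjacent.

### 6.2 *An upper bound on each region and wall.*

Let $h\in C_v$. All functions in (12) are polyhedral, so linear programming duality supplies $\lambda^*\ge0$ with

$$h\cdot x-T|x|^2/2-\lambda^*\cdot g(x)\le\sigma(h)\le h\cdot v-T|v|^2/2\qquad(x\in X).$$

Evaluate $F_T$ at *half* this multiplier. The exponent of the term for $x$ is then at most

$$\tfrac12\bigl(h\cdot v-T|v|^2/2\bigr)+\tfrac12\bigl(h\cdot x-T|x|^2/2\bigr).$$

Completing the square gives

$$G(h)\le\sum_{x\in X}e^{-T|x-v|^2/8}\;\gamma\bigl(h-T(v+x)/2\bigr)\qquad(h\in C_v).$$

By Poisson summation, $\sum_{k\in\mathbb Z}e^{-T(k-s)^2/8}$ is largest at $s=0$. The coefficients above therefore total at most $\bigl(\sum_k(4n)^{-4k^2}\bigr)^n\le2$. A translate of $\gamma$ has integral at most $(2\pi T)^{-1/2}$ over any hyperplane. Consequently

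$$\Gamma(C_v)\le2,\qquad\int_{\text{wall}}G\le2(2\pi T)^{-1/2}.\tag{13}$$

### 6.3 *A lower bound near each basic solution.*

An individual region may have very small measure, so we work with the boxes

$$A_v=\{T(v+\eta):|\eta_j|\le1/4\text{ for all }j\}.$$

Put $N=(4n)^{8d}$. By (5), Lemma 2(i) and $\delta\le1/4$,

$$G(h)\ge e^{-Td/4}\gamma(h-Tv)=\gamma(h-Tv)/N.$$

The mass of $\gamma(h-Tv)$ outside $A_v$ is at most $2ne^{-T/32}=1/2$. Hence

$$\Gamma(A_v)\ge1/(2N).\tag{14}$$

We claim that *if $h\in A_v$, every $u\in K$ at least as good as $v$ in (12) is within distance $2d$ of $v$.* Indeed, such a point satisfies

$$2\eta\cdot(u-v)\ge\sum_j\bigl[(u_j-v_j)^2+\delta(u_j)-\delta(v_j)\bigr].$$

The $j$th bracket is at least $|u_j-v_j|$ if $v_j$ is an integer, and at least $|u_j-v_j|-1/2$ otherwise. Thus $\frac12\|u-v\|_1\ge\|u-v\|_1-d$, as claimed.

The claim has two consequences. First, *no $h$ lies in more than $N$ of the boxes*. The corresponding solutions $v$ are all within distance $2d$ of one optimal basic solution, and Lemma 2(iii) applies.

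Second, *if $h\in A_v$, there is a path from $v$ to an optimal basic solution that stays within distance $2d$ of $v$*. By concavity, a nonoptimal basic solution has an improving direction into some $K\cap Q$. The objective is affine there, so there is an improving edge. Following such edges gives the path.

### 6.4 *Proof of Theorem 1.*

Let $S\subseteq V$ with $|S|\le|V|/2$, and suppose $b$ edges leave $S$. Put

$$C=\bigcup_{v\in S}C_v,\qquad C'=\bigcup_{v\notin S}C_v.$$

These sets cover $\mathbb R^n$, overlap in a null set, and satisfy $\partial C\subseteq C\cap C'$. By §6.1, $\partial C$ is covered by at most $b$ walls and finitely many sets of lower dimension. Lemma 4 and (13) give

$$\min\{\Gamma(C),\Gamma(C')\}\le\kappa^{d+1}b.$$

Mark every basic solution within distance $2d$ of an end of one of the $b$ edges. At most $2Nb$ are marked. If $v$ is unmarked, the paths of §6.3 from $v$ use none of these edges. Hence $A_v\subseteq C$ if $v\in S$, and $A_v\subseteq C'$ if $v\notin S$. By (14) and the bound on overlaps,

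$$\min\{\Gamma(C),\Gamma(C')\}\ge(|S|-2Nb)/(2N^2).$$

It follows from (6) that

$$|S|\le(2N+2N^2\kappa^{d+1})\,b\le(4n)^{51d+36}\,W^{2d+2}\,b.\qquad∎$$

## 7. Integer Solutions and Problems II and III

**THEOREM 2.** (a) *If $d=1$, so that $\Omega$ is an arbitrary level set of an M-convex function, then $\Omega$ has expansion at least $(4n)^{-107}W^{-4}$.*

(b) *For a packing system with $d$ side constraints, under the assumption of §2, $\Omega$ has expansion at least $(4n)^{-71d-44}W^{-2d-2}$.*

*Proof.* We construct a rounding $r:V\to\Omega$ that fixes $\Omega$ and has the following property for a suitable $\rho$. Whenever $v$ and $v'$ are adjacent, $r(v)$ and $r(v')$ are joined by a path in $\Omega$ that stays within distance $\rho$ of both $v$ and $v'$.

In case (a), let $r(v)$ minimize $g_1$ over a carrier of $v$. Then $g_1(r(v))\le\bar g_1(v)\le0$. For distinct $x,y\in\Omega$, inequality (1) shows that at least one of $x',y'$ is in $\Omega$. By induction on distance, $x$ and $y$ are joined in $\Omega$ within the box that they span. By Lemmas 1(i) and 2(ii), the points $v,v',r(v),r(v')$ lie in one face of a unit cube, of dimension at most four. Thus $\rho=4$ suffices.

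In case (b), round $v_1,\dots,v_{n-1}$ down and adjust $v_n$ to preserve the sum. Every point of a carrier of $v$ can be lowered to the resulting point $r(v)$ by moves $-e_j+e_n$. Hence $r(v)\in X$ and $g(r(v))\le\bar g(v)\le0$. Join $r(v)$ and $r(v')$ by lowering both to their minimum in the first $n-1$ coordinates. A point on this path differs from $v$, and from $v'$, in at most $2d+2$ of those coordinates, and by at most 1 in each. Allowing for $x_n$, we may take $\rho=4d+4$.

Now let $S\subseteq\Omega$ with $|S|\le|\Omega|/2$. Both $r^{-1}(S)$ and its complement have at least $|S|$ members. If $\alpha_1$ is the bound of Theorem 1, at least $\alpha_1|S|$ edges of $V$ join them. Charge each such edge to an edge leaving $S$ on the associated path. By Lemma 2(iii), no edge of $\Omega$ is charged more than $(4n)^{2\rho+12d}$ times. Substituting the two values of $\rho$ gives the theorem. ∎

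For Problem III, start at any point of $\Omega$ and repeat these instructions.

1. With probability $1/2$, do nothing.
2. Otherwise choose $i,j\in\{1,\dots,n\}$ independently and uniformly, and replace $x$ by $x-e_i+e_j$ if the latter is in $\Omega$.

**COROLLARY 2.1.** *In either case of Theorem 2, let $\alpha$ be the stated bound. The walk is within $\epsilon$ of the uniform distribution, in total variation, after*

$$8n^4\alpha^{-2}\bigl(n\ln(W+1)+\ln(1/\epsilon)\bigr)$$

*steps. Given one point of $\Omega$ and a membership oracle, $|\Omega|$ can be estimated within a factor $1\pm\epsilon$, with probability at least $3/4$, in time polynomial in $(nW)^d$ and $1/\epsilon$.*

*Proof.* The walk is lazy and symmetric, and has conductance at least $\alpha/(2n^2)$. Its spectral gap is at least half the square of the conductance [17]. Since $|\Omega|\le(W+1)^n$, the first assertion follows.

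For the second we use the standard reduction [10]. Draw samples and fix $x_1$ at its most frequent value. With high probability that value has probability at least $1/(2W+2)$, which fresh samples estimate to small relative error. Deleting the fixed coordinate leaves a system of the same kind, for which a sample supplies a starting point. After $n-1$ stages one solution remains, and the product of the estimated probabilities approximates $1/|\Omega|$. ∎

The same argument measures how much is lost when several constraints are merged into the single inequality that the subproblems of [9] allow.

**COROLLARY 2.2.** *In case (b) of Theorem 2 there is a $\lambda\ge0$ such that the surrogate constraint $\lambda\cdot g(x)\le0$ has at most $(4n)^{28d}W^d\,|\Omega|$ solutions in $X$.*

*Proof.* For each $\lambda$ the number of solutions is at most $e^{F_0(0,\lambda)}$. By Lemma 4 and (13), the least such number is at most $e^{\Phi_0(0)}\le2\kappa^{d/2}|V|$. Each $v\in V$ is within distance $4d$ of $r(v)$, so $|V|\le(4n)^{10d}|\Omega|$. Now apply (6). ∎

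## 8. Numerical Examples

We close with three arborescences that show the limits of these results.

*Dependence on $W$.* With one source and $0\le x_1\le W$, the graph is a path, whose expansion is at most $2/W$. A power of $W$ is thus unavoidable for unit exchanges. We have not treated longer steps, which would be needed for capacities written in binary.

*Two inequalities of mixed sign.* Take two sources with flows in $\{0,1\}$, and impose $x_1\le x_2$ and $x_2\le x_1$. The two integer solutions are not adjacent. So the packing assumption cannot simply be dropped from Theorem 2(b), although Theorem 1 does not need it.

*Dependence on $d$.* Take $m\ge2$ groups of $N$ sources, with nonnegative flows whose total $s$ is at most 1. Then $n=mN+1$, $W=1$, and $X$ is a translate of the set of bases of a matroid of rank one. Let $y_k$ be the total flow from group $k$, and impose the $d=2m$ constraints

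$$s-y_k\le\tfrac12,\qquad s+y_k\ge\tfrac14,\qquad k=1,\dots,m.$$

Choose one source in each group and give all other sources zero flow. Assigning $1/(2m-2)$ to each chosen source gives a vertex of $K$ with $s>1/2$. Assigning $1/(4m+4)$ gives a vertex with $s<1/4$. Each side of the hyperplane $s=3/8$ therefore contains at least $N^m$ vertices.

On that hyperplane all side constraints are slack. The section of $K$ is a simplex with $mN$ vertices, none of which is a vertex of $K$, so exactly $mN$ edges cross it. For $m=3$ and $N=100$, only 300 edges separate two sets of at least a million vertices each. In general the expansion is at most $mN^{1-m}$, which is $O(n^{1-d/2})$ for fixed $d$. The exponent of $n$ in Theorem 1 and Corollary 1 is therefore best possible up to a constant factor.
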